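# Pure Differential Privacy for the Current State of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study mechanisms that add noise to the inputs and outputs of a linear system so that its *current* state stays differentially private given all past responses. Koufogiannis and Pappas obtained pure ($\delta=0$) privacy for scalar systems, and $(\epsilon,\delta)$-privacy in higher dimensions through a semidefinite program. We remove $\delta$ in every dimension. For any time-varying system with $n$ states, invertible dynamics and Euclidean adjacency, the noise covariances allowed by their program can be realized under pure privacy once its privacy threshold is set to $O(n/\epsilon^2)$. The constant depends on neither the system nor the horizon, which may be infinite, and the order $n$ is optimal. This is an existence result, and we give no efficient sampler.**

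**For a finite horizon $T$ and privacy levels at most one, we also show that a semidefinite program determines the least quadratic cost over all noise processes within a factor $O(\min\{n,\log 2T\})$. The factor is $1+o(1)$ when an explicit anisotropy ratio times $\log 2T$ is $o(n)$.**

## I. Introduction

A vehicle that reports measurements, or a plant that is monitored over a network, may need to hide where it is now without hiding where it has been. Differential privacy [2] usually protects a fixed input, which in control is often a whole signal [3]. Koufogiannis and Pappas [1] proposed to protect instead the current state against an adversary who has seen every response so far. Their mechanisms perturb both the measurements and the plant.

Two results are proved in [1]. For a general linear system, each feasible point of a semidefinite program yields a Gaussian mechanism with $(\epsilon,\delta)$-privacy [1, Thm. 3]. The required variance diverges as $\delta\to0$, and no comparison with other mechanisms is made. For a scalar system, a Laplace mechanism gives pure privacy over an infinite horizon [1, Thm. 5], but its input noise is not charged.

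The scalar argument rests on gradual release [4], which splits a Laplace variable into a narrower one and an independent remainder. This idea has been extended to other noise families and release orders for fixed data [5]. A vector state is harder, because the dynamics rotate the adversary's uncertainty and stretch it at different rates in different directions. The $K$-norm mechanism [6] treats a single release. So does the conversion from approximate to pure privacy in [7], whose bounds involve the dimension and diameter of the output set; here that dimension grows with time. Recent estimator designs [8] use Gaussian noise and retain a failure probability. To our knowledge, no earlier result gives pure privacy of the current state of a general linear system within prescribed input and output noise budgets.

Our main contribution is such a result. Every feasible point of the program of [1] can be realized with $\delta=0$, at a privacy level that depends only on the dimension and the current error covariance (Theorem 3). The system need not be stable, observable or controllable. We then prove lower bounds for arbitrary noise processes, which show that the dependence on the dimension is optimal and locate the optimal cost (Theorem 5). Finally, we solve the scalar problem exactly under Lipschitz privacy with the input noise charged (Proposition 6).

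We borrow several ideas. The covariance program follows [1], [9]. Capping the logarithmic slope of a density by mixing in a rare Laplace-smoothed copy appears in [10], and a rare uniform component is used in [7]. Chaining is classical [11], as is Huber's density with a Gaussian center and exponential tails [12]. The new step is to show that the rare components needed over an arbitrarily long horizon can be paid for by the cost of the Gaussian mechanism itself.

Section II formulates the problem, Section III states the results, and Section IV discusses their limitations. Proofs are in the Appendix.

## II. Problem Formulation

### A. Time-varying Private Data

For $t=1,\dots,T$, where $T\in\mathbb N\cup\{\infty\}$, consider the publicly known system
$$x_{t+1}=A_tx_t+B_tu_t,\qquad y_t=C_tx_t,\qquad x_t\in\mathbb R^n. \tag{1}$$
We assume throughout that every $A_t$ is invertible. As in Problems 2 and 3 of [1], a *mechanism* is a pair of noise processes $[W_t]_{t<T}$ and $[V_t]_{t\le T}$. It applies $u_t=W_t$ and publishes $\hat y_t=y_t+V_t$. The joint law of the noises is arbitrary, except that it has finite second moments and does not depend on $x_1$. All norms are Euclidean or spectral.

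### B. Differentially Private State

Draw the noises and solve (1) backwards from $x_t=x$. Let $Y_t(x)=(\hat y_1,\dots,\hat y_t)$ be the resulting responses. This is the likelihood used in the proof of [1, Thm. 5], and it corresponds to a flat prior on $x_1$. By linearity, $Y_t(x)=O_tx+Y_t(0)$ for a deterministic matrix $O_t$.

**Definition 1.** *The state $x_t$ is $\epsilon$-private if*
$$\mathbb P(Y_t(x)\in\mathcal S)\le e^{\epsilon}\,\mathbb P(Y_t(x')\in\mathcal S)$$
*for all Borel sets $\mathcal S$ and all $\|x-x'\|\le1$. It is $\epsilon$-Lipschitz private if this holds for all $x,x'$ with $e^{\epsilon\|x-x'\|}$ in place of $e^\epsilon$.*

The second property implies the first.

**Problem 1.** *Given $T<\infty$, levels $\epsilon_t>0$ and weights $Q_t,R_t\succeq0$, find the infimum $\mathcal C^*$ of*
$$\mathcal C=\sum_{t\le T}\mathbb E\,V_t^\top Q_tV_t+\sum_{t<T}\mathbb E\,W_t^\top R_tW_t$$
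*over mechanisms for which every $x_t$ is $\epsilon_t$-private.*

### C. Covariance Designs

**Definition 2.** *A design is a sequence $\Gamma_t=\begin{bmatrix}\Sigma_t&X_t\\X_t^\top&\mathbf W_t\end{bmatrix}\succeq0$ with $\Sigma_t\succ0$ and*
$$\Sigma_{t+1}\preceq M_t:=[A_t\ \ B_t]\,\Gamma_t\,[A_t\ \ B_t]^\top .$$
*Its cost is $\sum_{t\le T}\operatorname{tr}(Q_tC_t\Sigma_tC_t^\top)+\sum_{t<T}\operatorname{tr}(R_t\mathbf W_t)$. A mechanism realizes it if, for every $t$,*
$$\mathbb E\,W_tW_t^\top\preceq\mathbf W_t,\qquad \mathbb E\,V_tV_t^\top\preceq C_t\Sigma_tC_t^\top .$$

Here $\Sigma_t$ plays the role of the adversary's error covariance. Designs are closed under sums and positive scaling.

Every feasible point of program (4) in [1] gives a design with $X_t=0$ and no larger noise covariances. Indeed, the upper left block of its second matrix inequality is $\Sigma_{t+1}\preceq M_t$. Multiplying that inequality by $[C\ \ {-I}]$ and its transpose shows that the output covariance dominates $C\Sigma_{t+1}C^\top$. The privacy constraint in [1] is $\Sigma_t\succeq\kappa^{-2}(\epsilon,\delta)I$, where $\kappa^{-2}\sim2\epsilon^{-2}\log(1/\delta)$ as $\delta\to0$.

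## III. Linear Systems with Private State

### A. Linear System under $\epsilon$-Differential Privacy

The following is our main result.

**Theorem 3.** *Consider system (1) with invertible $A_t$ and a finite or infinite horizon. Every design that satisfies*
$$\Sigma_t\succeq 200^2\,\frac{n}{\epsilon_t^2}\,I\qquad\text{for all }t$$
*is realized by a mechanism for which every $x_t$ is $\epsilon_t$-Lipschitz private.*

Thus the noise required by [1, Thm. 3] need not keep growing once $\log(1/\delta)$ exceeds a constant multiple of $n$. The levels $\epsilon_t$ may rise and fall arbitrarily.

The input budget is respected at every step, even when it is zero. For example, suppose $C_t=I$, $\epsilon_t=\epsilon$ and $A_tA_t^\top\succeq I$. A constant multiple of $I$ is then a valid $\Sigma_t$ with $\mathbf W_t=0$. Hence the state can be tracked forever with mean squared error $O(n^2/\epsilon^2)$, under pure privacy and without touching the plant.

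The mechanism is built as follows.

- The design is first realized by a Gauss–Markov error process.
- At each time, error directions are sorted into dyadic classes according to the cost they have accumulated.
- Rare Laplace jumps are added along a multiscale net of each class. Each jump stays hidden until a prescribed expiry time.
- A class needs new jumps only when it moves, and its movement is paid for by the Gaussian cost. This is why $T$ does not enter.

For moderate horizons, a different construction has a sharper leading term.

**Proposition 4.** *Let $T<\infty$ and $b\ge2$. Every design is realized by a mechanism for which every $x_t$ is Lipschitz private at level*
$$\sqrt{1+3e^{-b^2/2}}\,\Big(\sqrt{\operatorname{tr}\Sigma_t^{-1}}+\big(b+\sqrt{2\log 2T}\big)\|\Sigma_t^{-1}\|^{1/2}\Big).$$

### B. Optimality among All Mechanisms

Let $T<\infty$. We compare $\mathcal C^*$ with the values of two semidefinite programs:

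- $J$ is the infimal cost of designs with $\operatorname{tr}\Sigma_t^{-1}\le\epsilon_t^2$ for all $t$. This is a constraint of Fisher information type; compare [13].
- $J_{\rm iso}$ is the infimal cost of designs with $\Sigma_t\succeq n\epsilon_t^{-2}I$ for all $t$.

Both are finite, since one may take $\mathbf W_t=0$, $\Sigma_{t+1}=A_t\Sigma_tA_t^\top$ and $\Sigma_1$ large. Also $J\le J_{\rm iso}\le nJ$, because the trace constraint implies $\Sigma_t\succeq\epsilon_t^{-2}I$. If $J=0$, then $\mathcal C^*=0$ by Theorem 3. Otherwise we call $\chi=J_{\rm iso}/J\in[1,n]$ the *anisotropy ratio*.

**Theorem 5.** *Let $T<\infty$, $J>0$ and $\epsilon_t\le1$ for all $t$. Then $1/41\le\mathcal C^*/J\le200^2\chi$. Moreover, for every $r\ge1$,*
$$1-4\sqrt{\frac\chi n}\ \le\ \frac{\mathcal C^*}{J}\ \le\ \Big(1+\frac1r\Big)\Big(1+2\sqrt{\frac{\log(16rT)}{r}}\Big)^2\Big(1+\frac{r\chi}{n}\Big).$$

The theorem has three consequences.

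- Taking $r=1$ gives $\mathcal C^*/J=O(\min\{\chi,\log2T\})$.
- Taking $r=\sqrt{n\log(2T)/\chi}$ gives $\mathcal C^*/J\to1$ whenever $\chi\log(2T)=o(n)$.
- For $T=1$ and $C_1=Q_1=I$, we have $J=n^2/\epsilon_1^2$. Hence Theorem 3 is false if $200^2n$ is replaced by any number below $n/41$.

As an example, let $B_t=C_t=Q_t=R_t=I$, with arbitrary invertible $A_t$. Then $J\ge\sum_tn^2/\epsilon_t^2$, and the design $\Sigma_t=n\epsilon_t^{-2}I$, $X_t=0$, $\mathbf W_t=\Sigma_{t+1}$ shows that $\chi\le2$. For these systems, $J$ is within an absolute constant of $\mathcal C^*$ for every finite horizon. It is asymptotically exact when $\log 2T=o(n)$.

### C. Scalar System

The accuracy $2/\epsilon_t^2$ of [1, Thm. 5] is optimal in the sense of Lipschitz privacy [14]. Under unit adjacency alone, staircase noise has smaller variance [15]. In the Lipschitz sense, the scalar problem has an exact solution that also accounts for the input.

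**Proposition 6.** *Let the state, input and output be scalar. Every design with $\Sigma_t\ge2/\epsilon_t^2$ for all $t$ is realized with every $x_t$ being $\epsilon_t$-Lipschitz private. For $T<\infty$, the infimal cost of these designs equals the infimal cost of all such mechanisms.*

For $A_t=a\in(0,1)$, $B_t=C_t=1$ and $\epsilon_t=\epsilon$, the mechanism of [1] uses input variance $2(1-a^2)/\epsilon^2$. The design $\Sigma_t=2/\epsilon^2$, $X_t=(1-a)\Sigma_t$, $\mathbf W_t=(1-a)^2\Sigma_t$ has the same accuracy. Its input variance is smaller by the factor $(1+a)/(1-a)$.

## IV. Discussion and Future Work

We showed that the current state of a linear system with invertible dynamics can be kept purely private, over any horizon, within the noise budgets of a Gaussian design with threshold $O(n/\epsilon^2)$. The constant in Theorem 3 is large and has not been optimized. Its proof uses the whole design in advance, nets of exponential size and a compactness argument, so it does not give an efficient online algorithm. The best constant, such an algorithm, and the exact optimal cost for general systems remain open.

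## Appendix

### A. Error Processes

Given random vectors $e_t\in\mathbb R^n$ and $W_t$, put $\nu_t=A_{t-1}e_{t-1}+B_{t-1}W_{t-1}-e_t$. We call their joint law *admissible at levels $[L_t]$* if, for all $t$, $v\in\mathbb R^n$ and Borel $\mathcal S$,
$$\mathbb P\big((e_t+v,\nu_2,\dots,\nu_t)\in\mathcal S\big)\le e^{L_t\|v\|}\,\mathbb P\big((e_t,\nu_2,\dots,\nu_t)\in\mathcal S\big). \tag{2}$$

Set $V_t=-C_te_t$ and $\hat x_t=x_t-e_t$. Then $\hat y_t=C_t\hat x_t$ and $\hat x_t=A_{t-1}\hat x_{t-1}+\nu_t$. Solving backwards, $Y_t(x)$ is a fixed function of $(x-e_t,\nu_2,\dots,\nu_t)$. Thus (2) makes $x_t$ $L_t$-Lipschitz private. To realize a design, it suffices to find an admissible law with
$$\mathbb E\,e_te_t^\top\preceq\Sigma_t,\qquad\mathbb E\,W_tW_t^\top\preceq\mathbf W_t. \tag{3}$$

Let $T<\infty$. We first build a Gaussian process with equality in (3). Draw $e_1\sim\mathcal N(0,\Sigma_1)$ and then, in order,
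$$W_t=X_t^\top\Sigma_t^{-1}e_t+\mathcal N(0,\mathbf W_t-X_t^\top\Sigma_t^{-1}X_t),$$
$$e_{t+1}=\Sigma_{t+1}M_t^{-1}(A_te_t+B_tW_t)+\mathcal N(0,\Sigma_{t+1}-\Sigma_{t+1}M_t^{-1}\Sigma_{t+1}),$$
with fresh independent noises. Both covariances are positive semidefinite by Definition 2.

All these variables are linear functions $e_t(G),W_t(G),\nu_t(G)$ of one standard Gaussian vector $G\in\mathbb R^N$. Write $e_t(g)=\Sigma_t^{1/2}U_t^\top g$, where $U_t^\top U_t=I$.

For $t\ge s$, the error $e_t$ is a linear function of $e_s$ and of noise drawn later. Hence, whenever $w^\top G$ is a linear function of $e_1,\dots,e_s,W_1,\dots,W_{s-1}$,
$$w^\top U_t=w^\top U_sU_s^\top U_t. \tag{4}$$
By construction, $\nu_s$ is uncorrelated with $e_s$. By (4), it is uncorrelated with every later $e_t$. Therefore
$$e_t(U_t\Sigma_t^{-1/2}v)=v,\qquad \nu_s(U_t\Sigma_t^{-1/2}v)=0\quad(2\le s\le t). \tag{5}$$

### B. Proof of Theorem 3

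We first treat $T<\infty$ and a single weighted sum of the constraints (3). Fix $\tilde Q_t\succ0$ and $\tilde R_t\succeq0$. Define $\Omega_t\succeq0$ by
$$g^\top\Omega_tg=e_t(g)^\top\tilde Q_te_t(g)+W_{t-1}(g)^\top\tilde R_{t-1}W_{t-1}(g),$$
omitting the last term for $t=1$. Put $\Omega_{\le t}=\sum_{s\le t}\Omega_s$. The weighted Gaussian cost is $\beta=\operatorname{tr}\Omega_{\le T}$. Define the $n\times n$ matrices
$$P_t=U_t^\top\Omega_{\le t}U_t\succ0,\qquad S_t=U_t^\top\Omega_tU_t,$$
and, for $t\ge2$,
$$K_t=U_{t-1}^\top U_t,\qquad D_t=I-K_tK_t^\top,\qquad \Xi_t=K_tS_tK_t^\top+D_tP_{t-1}D_t .$$

Each $K_t$ is a contraction, and (4) gives $P_t=K_t^\top P_{t-1}K_t+S_t$. Taking traces and summing yields
$$\operatorname{tr}P_t\le\beta,\qquad\sum_t\operatorname{tr}(P_{t-1}D_t)\le\beta,\qquad\sum_t\operatorname{tr}\Xi_t\le2\beta. \tag{6}$$

For $\omega\in(0,\infty]$, let $\rho_\omega(x)=1/(1+x/\omega)$ and $f_\omega=1-\rho_\omega$. Below, $\mu$ ranges over the integer powers of $2$. Set $c_\mu(1)=0$ and, for $t\ge2$,
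$$c_\mu(t)=\operatorname{tr}\big[f_\mu^2(P_{t-1})D_t\big]+\mu^{-1}\operatorname{tr}\big[(f_\mu\rho_\mu)^2(P_{t-1})\,\Xi_t\big].$$
Let $\bar c_\mu=\sum_tc_\mu(t)$. Since $f_\mu\le\min\{1,x/\mu\}$ and $\rho_\mu\le\min\{1,\mu/x\}$, geometric sums give $\sum_\mu\mu f_\mu^2(x)\le4x$ and $\sum_\mu(f_\mu\rho_\mu)^2(x)\le3$. By (6),
$$\sum_\mu\mu\,\bar c_\mu\le10\beta. \tag{7}$$

Let $E_t^\mu$ and $\hat E_t^\mu$ be the images under $U_t$ of the spectral subspaces of $P_t$ for $[\mu,2\mu)$ and $[\mu/2,4\mu)$, respectively. Put $d_t^\mu=\dim\hat E_t^\mu$, so that $\sum_\mu d_t^\mu=3n$. The next lemma shows that $c_\mu$ controls the movement of these subspaces.

**Lemma 7.** *Let $s\le t$ and $a\in(0,1]$, and suppose that $\sum_{\tau=s+1}^tc_\mu(\tau)\le a^3$. If $u$ is a unit eigenvector of $P_s$ with eigenvalue $\lambda\in[\mu,2\mu)$, then $\operatorname{dist}(U_su,\hat E_t^\mu)\le21\sqrt a$.*

*Proof.* For $\tau\ge s$, put $\theta_\tau=U_\tau^\top U_su$ and $r_\omega(\tau)=\theta_\tau^\top\rho_\omega(P_\tau)\theta_\tau$. Then $\|\theta_\tau\|\le1$, and (4) gives $\theta_\tau=K_\tau^\top\theta_{\tau-1}$ for $\tau>s$.

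Fix $\tau>s$. Abbreviate $P=P_{\tau-1}$ and $\theta=\theta_{\tau-1}$, and drop the index $\tau$ from $K,S,D,\Xi$. Define
$$\mathcal D_\omega(y)=\min_z\Big\{z^\top\big(I-K^\top K+S/\omega\big)z+(y-Kz)^\top(I+P/\omega)(y-Kz)\Big\}.$$
This is a positive semidefinite quadratic form in $y$, and it is nonincreasing in $\omega$. Choosing $z=K^\top y$ gives
$$\mathcal D_\omega(y)\le y^\top(D+\Xi/\omega)y. \tag{8}$$
For $y=\rho_\omega(P)\theta$, the expression in braces equals
$$z^\top(I+P_\tau/\omega)z-2z^\top K^\top\theta+\theta^\top\rho_\omega(P)\theta .$$
Minimizing over $z$,
$$\mathcal D_\omega(\rho_\omega(P)\theta)=r_\omega(\tau-1)-r_\omega(\tau). \tag{9}$$
In particular, $\Delta_\omega:=r_\omega(s)-r_\omega(t)\ge0$ for all $\omega$.

Now let $\omega\in\{\mu,\infty\}$ and $\gamma=\rho_\omega-\rho_{a\mu}$. Then
$$0\le\gamma\le\rho_\omega f_{a\mu}\le a^{-1}\rho_\omega f_\mu .$$
By (8) and $\|\theta\|\le1$,
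$$\mathcal D_\omega(\gamma(P)\theta)\le\operatorname{tr}\big[\gamma^2(P)(D+\Xi/\omega)\big]\le a^{-2}c_\mu(\tau).$$
Since $\mathcal D_\omega\le\mathcal D_{a\mu}$, it follows that
$$\mathcal D_\omega(\rho_\omega(P)\theta)\le2\mathcal D_{a\mu}(\rho_{a\mu}(P)\theta)+2a^{-2}c_\mu(\tau).$$
Sum over $\tau$, and use (9) and $r_{a\mu}(s)=\rho_{a\mu}(\lambda)\le a$. We obtain $\Delta_\mu\le4a$ and $\Delta_\infty\le4a$.

Finally, partial fractions give
$$\psi(x):=\frac{(x-\lambda)^2}{(x+\mu/2)(x+\mu)}=1+\alpha\rho_{\mu/2}(x)-\alpha'\rho_\mu(x),$$
with $\alpha>0$ and $\alpha'=2(\lambda+\mu)^2/\mu^2\le18$. As $\theta_s=u$ and $\psi(\lambda)=0$,
$$\theta_t^\top\psi(P_t)\theta_t=-\Delta_\infty-\alpha\Delta_{\mu/2}+\alpha'\Delta_\mu\le72a .$$
On $[0,\infty)$ we have $\psi\ge0$, and $\psi\ge1/6$ outside $[\mu/2,4\mu)$. So the component of $\theta_t$ outside that spectral range has squared norm at most $432a$. The component of $U_su$ orthogonal to the range of $U_t$ has squared norm $\Delta_\infty\le4a$. The claim follows from $436<21^2$. □

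For $1\le d\le n$, let
$$\mathcal X_{\mu,d}=\{(t,h):\ d_t^\mu=d,\ h\in E_t^\mu,\ \|h\|=1\}.$$

**Lemma 8.** *For each integer $\ell\ge0$, the set $\mathcal X_{\mu,d}$ can be partitioned into at most $(1+\bar c_\mu)2^{43d(\ell+1)}$ cells such that $\|h-h'\|\le2^{-\ell}$ within each cell.*

*Proof.* Let $a=4^{-\ell}/(84^2d)$. Group the pairs $(s,h)$ by the value of $\lfloor a^{-3}\sum_{\tau\le s}c_\mu(\tau)\rfloor$. There are at most $(1+\bar c_\mu)a^{-3}$ groups.

Let $t$ be the latest time in a group. Every $h$ in the group is a unit combination of at most $d$ orthonormal vectors to which Lemma 7 applies. Hence $h$ is within $21\sqrt{da}=2^{-\ell}/4$ of the unit ball of the $d$-dimensional space $\hat E_t^\mu$.

That ball has a $2^{-\ell}/4$-net of at most $(1+8\cdot2^\ell)^d\le2^{(4+\ell)d}$ points. Assign each pair to a net point within distance $2^{-\ell}/2$. The count follows from $a^{-3}\le2^{36+3d+6\ell}$. □

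**Lemma 9.** *Let $\zeta\sim\mathcal N(0,1)$ and $\eta\in(0,1]$. Independently, let $\xi$ be zero with probability $1-\eta$ and have density $e^{-|x|}/2$ otherwise. The density $p$ of $\zeta+\xi$ satisfies $|p'|\le Lp$, where $L=4+\sqrt{2\log(1/\eta)}$.*

*Proof.* Write $p=(1-\eta)\varphi+\eta k$, where $\varphi$ is the normal density and $k=\varphi*(e^{-|\cdot|}/2)$. We have $|k'|\le k$, and Jensen's inequality gives $k(x)\ge e^{-|x|-1}/2$.

For $|x|\le L$, the claim follows from $|\varphi'|=|x|\varphi$. For $|x|>L$, the bounds $|x|\le e^{|x|-1}$ and $\varphi\le e^{-x^2/2}/2$ give $|\varphi'|/k\le e^{2|x|-x^2/2}\le\eta$. Hence $|p'|\le2\eta k\le2p$. □

*The jumps.* For each nonempty $\mathcal X_{\mu,d}$ and each $\ell\ge0$, choose in every cell of Lemma 8 a representative with the latest time. Let $\pi_\ell$ map a pair to the representative of its cell. This map never decreases the time.

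To each representative $(t,h)$ at level $\ell$ we attach a jump $j$. Its expiry is $t_j=t$, its probability is $\eta_j=2^{-48d(\ell+1)}$, and its direction is
$$h_j=\begin{cases}h,&\ell=0,\\ 2^{\ell-1}(h-h'),\quad\text{where }(t',h')=\pi_{\ell-1}(t,h),&\ell\ge1.\end{cases}$$
Then $\|h_j\|\le1$. Moreover, $h^\top\Omega_{\le t}h<2\mu$. Since $t'\ge t$, also $h'^\top\Omega_{\le t}h'\le h'^\top\Omega_{\le t'}h'<2\mu$. Thus $h_j^\top\Omega_{\le t_j}h_j\le2\cdot4^\ell\mu$.

By (6), only finitely many $\mu$ occur, all of them at most $\beta$, so they sum to at most $2\beta$. Together with (7),
$$\sum_j\eta_j\,h_j^\top\Omega_{\le t_j}h_j\le12\beta\sum_{d\ge1,\ \ell\ge0}2\cdot4^\ell\,2^{-5d(\ell+1)}\le12\beta\cdot\frac{16}{217}\le\beta. \tag{10}$$
The same count gives $\sum_j\eta_j<\infty$.

Draw $\xi_j$ as in Lemma 9 with parameter $\eta_j$, independently of each other and of $G$. Define
$$G^{(t)}=G+\sum_{j:\,t_j\ge t}\xi_jh_j,\qquad e_t=\frac{e_t(G^{(t)})}{\sqrt3},\qquad W_{t-1}=\frac{W_{t-1}(G^{(t)})}{\sqrt3}.$$
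The sum has finitely many nonzero terms almost surely, and it converges in $L^2$. Since $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=2\eta_j$, (10) shows that the weighted cost of this law is at most $(\beta+2\beta)/3=\beta$.

*Privacy.* Fix $t$. The vector $G^{(t)}$ has a smooth positive density $p_t$, since it is a Gaussian convolution. Let $q=\nabla\log p_t(g)$ at an arbitrary point $g$.

Consider a jump with $t_j\ge t$. Because $\|h_j\|\le1$, we may write $G$ as $\zeta h_j$ plus an independent $\mathcal N(0,I-h_jh_j^\top)$ vector, with $\zeta\sim\mathcal N(0,1)$. So $G^{(t)}$ is $(\zeta+\xi_j)h_j$ plus an independent vector. By Lemma 9, translating $G^{(t)}$ by $\alpha h_j$ changes probabilities by a factor of at most $e^{L|\alpha|}$. Therefore
$$|q^\top h_j|\le4+\sqrt{2\log(1/\eta_j)}\le13\sqrt{d(\ell+1)} .$$

Let $(t,h)\in\mathcal X_{\mu,d}$, and apply $\pi_k,\pi_{k-1},\dots,\pi_0$ in turn. All times encountered are at least $t$. Telescoping shows that $h$ is within $2^{-k}$ of
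$$h_{j_0}+\sum_{\ell=1}^k2^{1-\ell}h_{j_\ell},$$
where $j_\ell$ is a jump of level $\ell$ with expiry at least $t$. Letting $k\to\infty$,
$$|q^\top h|\le13\sqrt d\,\Big(1+\sum_{\ell\ge1}2^{1-\ell}\sqrt{\ell+1}\Big)\le13(1+2\sqrt3)\sqrt d\le59\sqrt d .$$
Any $h$ in the range of $U_t$ is an orthogonal sum of vectors $h^\mu\in E_t^\mu$. By the Cauchy–Schwarz inequality,
$$|q^\top h|\le59\sum_\mu\sqrt{d_t^\mu}\,\|h^\mu\|\le59\sqrt{3n}\,\|h\|. \tag{11}$$

For $s\le t$, the difference $G^{(s)}-G^{(t)}$ involves only jumps that expire before $t$. These are independent of $G^{(t)}$, and we condition on them. By (5), translating $G^{(t)}$ by $\sqrt3\,U_t\Sigma_t^{-1/2}v$ then adds $v$ to $e_t$ and leaves $\nu_2,\dots,\nu_t$ unchanged. By (11), inequality (2) holds with
$$L_t=177\sqrt{n\|\Sigma_t^{-1}\|}\le\epsilon_t .$$

*From weighted costs to (3).* The laws admissible at levels $[\epsilon_t]$ form a convex set. This set is closed under weak convergence, because (2) can be tested on nonnegative bounded continuous functions.

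Let $\mathcal K$ be the set of tuples of symmetric matrices that dominate the second moments of the $e_t$ and $W_t$ under some such law. It is nonempty, convex and closed under adding positive semidefinite matrices. It is also closed, since bounded second moments give tightness and second moments are weakly lower semicontinuous.

Suppose $([\Sigma_t],[\mathbf W_t])\notin\mathcal K$. Strict separation gives positive semidefinite weights under which this tuple costs strictly less than the infimum over $\mathcal K$. The strict inequality survives adding a small multiple of $I$ to each weight. This contradicts the construction above, and so (3) is attained.

For $T=\infty$, apply the finite case to each truncation of the design. By (3), a diagonal subsequence converges weakly on every finite block of times. Kolmogorov's extension theorem gives a limit process, which satisfies (2) and (3) for all $t$. □

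### C. Proof of Proposition 4

We use two standard facts about a standard Gaussian vector $G$ [16], valid for $v\ge0$. A $1$-Lipschitz function of $G$ exceeds its mean by more than $v$ with probability at most $e^{-v^2/2}$. If $\mathbb P(G\in\mathcal B_0)\ge1/2$, then $\mathbb P(\operatorname{dist}(G,\mathcal B_0)>v)\le e^{-v^2/2}$.

Let $\mathcal B_0$ be the closed convex set of all $g$ such that, for every $t$,
$$\|\Sigma_t^{-1/2}U_t^\top g\|\le\sqrt{\operatorname{tr}\Sigma_t^{-1}}+\sqrt{2\log 2T}\,\|\Sigma_t^{-1}\|^{1/2}.$$
By the first fact and a union bound, $\mathbb P(G\in\mathcal B_0)\ge1/2$. Let $\mathcal B$ be the closed $b$-neighborhood of $\mathcal B_0$, and put $\varrho(g)=\operatorname{dist}(g,\mathcal B)$. By the second fact, $\mathbb P(\varrho(G)>v)\le e^{-(v+b)^2/2}$.

Let $\tilde G$ have the Huber-type density
$$p(g)\propto\exp\big(-\|g\|^2/2+\varrho(g)^2/2\big).$$
We have $e^{\varrho^2/2}=1+\int_0^\infty ve^{v^2/2}\mathbf 1\{\varrho>v\}\,dv$. Hence the normalizing constant $\mathbb E\,e^{\varrho(G)^2/2}$ is finite and at least one.

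If $\zeta$ is standard normal and $\mathbb P(\mathcal A)\le e^{-w^2/2}$ with $w\ge0$, then
$$\mathbb E[\zeta^2\mathbf 1_{\mathcal A}]\le w^2\mathbb P(\mathcal A)+\mathbb E(\zeta^2-w^2)_+\le(w^2+2)e^{-w^2/2}.$$
Therefore, for every unit vector $u$,
$$\mathbb E(u^\top\tilde G)^2\le1+e^{-b^2/2}\int_0^\infty v\big((v+b)^2+2\big)e^{-bv}\,dv=1+e^{-b^2/2}\Big(1+\frac6{b^2}+\frac6{b^4}\Big).$$
For $b\ge2$, this is at most $1+3e^{-b^2/2}$.

Substituting $\tilde G/\sqrt{1+3e^{-b^2/2}}$ for $G$ in Appendix A thus gives (3). Finally, $-\nabla\log p(g)$ is the projection of $g$ onto $\mathcal B$. So $\|\Sigma_t^{-1/2}U_t^\top\nabla\log p\|$ is bounded by the second factor of the stated level, and (5) gives (2). □

### D. Proof of Theorem 5

**Lemma 10.** *Suppose that $x\mapsto x+Z$ is $\epsilon$-private on a Euclidean space and that $\Sigma=\mathbb E\,ZZ^\top$ is finite. Then $\Sigma\succ0$ and, for all $s>0$,*
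$$\operatorname{tr}\Sigma^{-1}\le(e^{2\epsilon}-1)^2,\qquad\operatorname{tr}(\Sigma+2sI)^{-1}\le(\epsilon+1/s)^2 .$$

*Proof.* Add independent Gaussian noise whose variance then tends to zero. We may thus assume that $\Sigma\succ0$ and that $Z$ has a positive continuous density $p$. Privacy gives $p(x+v)\ge e^{-\epsilon(1+\|v\|)}p(x)$.

For $H\succeq0$, we have $1=\det(I+H)\int p(x+Hx)\,dx$. Jensen's inequality then yields
$$\log\det(I+H)\le\epsilon\big(1+\sqrt{\operatorname{tr}H\Sigma H}\big).$$
The first bound follows by taking $H=\Sigma^{-1}/\sqrt{\operatorname{tr}\Sigma^{-1}}$ and using $\det(I+H)\ge1+\operatorname{tr}H$.

For the second, take $H=s(\Sigma+sI)^{-1}$ and put $\tau=\operatorname{tr}(\Sigma+2sI)^{-1}$. Then $\log\det(I+H)\ge\operatorname{tr}H(I+H)^{-1}=s\tau$ and $\operatorname{tr}H\Sigma H\le s^2\tau$. So $\tau\le\epsilon/s+\epsilon\sqrt\tau$, which implies $\sqrt\tau\le\epsilon+1/s$. □

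*From a mechanism to designs.* Take any mechanism feasible for Problem 1, with cost $\mathcal C$. Let $x_1\sim\mathcal N(0,\sigma^2I)$ be independent of the noises. Let $\hat x_t$ be the least-squares linear estimate of $x_t$ from $\hat y_1,\dots,\hat y_t$, and let $\Gamma_t^\sigma$ be the second moment matrix of $(x_t-\hat x_t,W_t)$.

Comparing $\hat x_{t+1}$ with the estimate $A_t\hat x_t$ gives $\Sigma^\sigma_{t+1}\preceq M^\sigma_t$. Comparing $C_t\hat x_t$ with $\hat y_t$ gives $C_t\Sigma_t^\sigma C_t^\top\preceq\mathbb E\,V_tV_t^\top$. So $\Gamma^\sigma$ is a design of cost at most $\mathcal C$, provided that every $\Sigma_t^\sigma\succ0$.

Fix $t$, and write $x_t=\Phi x_1+z$, where $\Phi$ is invertible and $z$ depends only on the noises. The responses are $O_tx_t+Y_t(0)$, and so
$$u^\top\Sigma_t^\sigma u=\min_w\Big\{\sigma^2\|\Phi^\top(u-O_t^\top w)\|^2+\mathbb E\big((u-O_t^\top w)^\top z-w^\top Y_t(0)\big)^2\Big\}.$$
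This is a quadratic penalty problem in finite dimension. As $\sigma\to\infty$, its value increases to
$$q(u)=\min\{\mathbb E(w^\top Y_t(0))^2:\ O_t^\top w=u\},$$
which is infinite outside $\mathcal U=\operatorname{range}O_t^\top$.

On $\mathcal U$, choose a minimizer that is linear in $u$, say $w=\Lambda^\top u$, where $\Lambda$ maps into $\mathcal U$. For $x\in\mathcal U$, we have $\Lambda Y_t(x)=x+Z$ with $Z=\Lambda Y_t(0)$. This mechanism is $\epsilon_t$-private by post-processing. Lemma 10 therefore applies to $\Sigma^\infty=\mathbb E\,ZZ^\top$, whose quadratic form on $\mathcal U$ is $q$.

For $\alpha\in(0,1)$, the form $(1-\alpha)\Sigma^\infty\oplus\alpha^{-1}I$ on $\mathcal U\oplus\mathcal U^\perp$ lies strictly below $q$ on the unit sphere. By monotonicity and compactness, $\Sigma_t^\sigma$ dominates it for large $\sigma$. In particular, $\Sigma_t^\sigma\succ0$ for large $\sigma$. Letting $\alpha\to0$,
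$$\limsup_{\sigma\to\infty}\operatorname{tr}(\Sigma_t^\sigma+2sI)^{-1}\le\operatorname{tr}(\Sigma^\infty+2sI)^{-1}\qquad(s\ge0), \tag{12}$$
where the right side is zero if $\mathcal U=\{0\}$.

*Lower bounds.* For $\epsilon_t\le1$, we have $(e^{2\epsilon_t}-1)^2\le(e^2-1)^2\epsilon_t^2<41\epsilon_t^2$. By (12) with $s=0$, the design $41\Gamma^\sigma$ is feasible for $J$ when $\sigma$ is large. Hence $J\le41\mathcal C$.

Next, let $b>0$, and let $\Gamma'$ be feasible for $J_{\rm iso}$. With $s=b/\epsilon_t$, we have $(2b/n)\Sigma'_t\succeq2sI$. By (12) and Lemma 10, the design $\Gamma^\sigma+(2b/n)\Gamma'$ satisfies
$$\operatorname{tr}\Sigma_t^{-1}\le(1+1/b)^2\epsilon_t^2+o(1)\qquad(\sigma\to\infty).$$
Rescaling it gives $J\le(1+1/b)^2(\mathcal C+2bJ_{\rm iso}/n)$. Thus $\mathcal C/J\ge1-2/b-2b\chi/n$, and we take $b=\sqrt{n/\chi}$.

*Upper bounds.* Theorem 3 gives $\mathcal C^*\le200^2J_{\rm iso}$.

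For the other bound, let $\Gamma$ and $\Gamma'$ be feasible for $J$ and $J_{\rm iso}$, respectively. The design $\Gamma+(r/n)\Gamma'$ has $\operatorname{tr}\Sigma_t^{-1}\le\epsilon_t^2$ and $\|\Sigma_t^{-1}\|\le\epsilon_t^2/r$. Proposition 4 with $b=\sqrt{2\log8r}>2$ realizes it at level at most
$$\epsilon_t\sqrt{1+1/r}\,\Big(1+2\sqrt{\log(16rT)/r}\Big).$$
Scale the noises by the factor that multiplies $\epsilon_t$, and take the infimum over $\Gamma$ and $\Gamma'$. □

### E. Proof of Proposition 6

We construct $e_t$ inductively to be centered Laplace with variance $\Sigma_t$ and independent of $\nu_2,\dots,\nu_t$. This gives (2) with $L_t=\sqrt{2/\Sigma_t}\le\epsilon_t$.

Set $W_t=\pm\sqrt{\mathbf W_t/\Sigma_t}\,e_t$. Choose the sign so that the Laplace variable $A_te_t+B_tW_t$ has variance
$$\big(|A_t|\sqrt{\Sigma_t}+|B_t|\sqrt{\mathbf W_t}\big)^2\ge M_t\ge\Sigma_{t+1}.$$
A Laplace variable is, in law, the sum of any narrower Laplace variable and an independent remainder [4]. Draw such a pair $(e_{t+1},\nu_{t+1})$ conditionally on its sum being $A_te_t+B_tW_t$, using fresh randomness. The pair is independent of $\nu_2,\dots,\nu_t$, which completes the induction.

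Conversely, suppose $x\mapsto x+Z$ is $\epsilon$-Lipschitz private on $\mathbb R$. After Gaussian smoothing, the density of $Z$ satisfies $|p'|\le\epsilon p$. Integration by parts gives $1\le\epsilon\,\mathbb E|Z|$ and $2\,\mathbb E|Z|\le\epsilon\,\mathbb EZ^2$. Hence $\mathbb EZ^2\ge2/\epsilon^2$, as in [14].

By (12), the designs $\Gamma^\sigma$ obtained from any Lipschitz private mechanism satisfy $\liminf_{\sigma\to\infty}\Sigma_t^\sigma\ge2/\epsilon_t^2$. They cost no more than the mechanism, and rescaling them by $1+o(1)$ completes the proof. □
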